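\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=3cm, right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}

\begin{document}
\title{Non-Lipschitz Minimizers of Schatten Norm Integrals\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In this paper, we study the regularity of minimizers of $\int\|\nabla u\|_p^r\,dx$, where $\|\cdot\|_p$ is the Schatten $p$-norm, that is, the $\ell_p$-norm of the singular values. For $p=2$ and $1<r<\infty$, Uhlenbeck's theorem and its extensions show that minimizers have a H\"older continuous gradient. We prove that this fails in high dimensions for every other exponent $p\in(1,\infty)$. Specifically, for each such $p$, each $r\in[1,\infty)$ and all sufficiently large $n$, there is a minimizing homeomorphism of $\R^n$ which is real analytic away from the origin and homogeneous of a degree less than one. Its gradient is therefore unbounded. The result covers Schatten $p$-harmonic maps, the quartic energy $\int|\nabla u^T\nabla u|^2dx$, and the Schatten total variation. The proof reduces the Euler--Lagrange system to singularly perturbed differential equations with two complex turning points. The degree of homogeneity is selected at these points by the third derivative of the norm.

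\section{Introduction}
Consider the convex variational problem
$$
\min\Big\{\int_\Omega F(\nabla w)\,dx\ \colon\ w\in u+W^{1,r}_0(\Omega;\R^m)\Big\}, \leqno(P)
$$
where $\Omega\subset\R^n$ is a bounded domain and $F=f\circ\sigma$ is an orthogonally invariant function on the space ${\mathbb M}_{m,n}$ of real $m\times n$ matrices. Here $\sigma$ is the vector of singular values, and $f$ is convex and absolutely symmetric. The basic examples are the powers of the Schatten norms,
\begin{equation}\label{F}
F(X)=\frac1r\|X\|_p^r,\qquad \|X\|_p=\Big(\sum_i\sigma_i(X)^p\Big)^{1/p}.
\end{equation}
For $r=p$, the minimizers are the Schatten $p$-harmonic maps, which Daskalopoulos and Uhlenbeck \cite{DU} use to approximate best Lipschitz maps. For $r=p=4$, one obtains the energy of the pullback metric studied by Nakauchi and Takenaka \cite{NT}. For $r=1$, one obtains a vectorial total variation used in imaging \cite{LRMU}.

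Many properties pass from $f$ to $f\circ\sigma$. Lewis \cite{Lewis} proved this for convexity and differentiability, and Lewis and Sendov \cite{LS} developed the nonsmooth first-order theory. At second order, He, Kan and Song \cite{HKS} computed the second subderivative of $f\circ\sigma$ and gave conditions for its twice epi-differentiability. Ding, Sarabi and Wang \cite{DSW} characterized the latter property for functions of eigenvalues. These results describe the integrand of $(P)$ near a given matrix. We ask whether the structure $f\circ\sigma$ also makes the solutions of $(P)$ regular, as one expects from the De Giorgi--Nash theory of scalar integrals $\int f(\nabla w)\,dx$.

For the Frobenius norm the answer is positive. If $p=2$ and $r\ge2$, Uhlenbeck \cite{Uhl} proved that minimizers have a locally H\"older continuous gradient in all dimensions; see \cite{AF} for $1<r<2$. For general uniformly convex integrands, Ne\v cas \cite{Necas} found a singular minimizer. \v Sver\'ak and Yan \cite{SY1,SY2} found singular minimizers in dimension three and non-Lipschitz ones, and Mooney and Savin \cite{MS} reached maps from $\R^3$ to $\R^2$. Recent examples treat polyconvex integrands \cite{GT} and integrands depending on the Hessian \cite{BS}. In these constructions the integrand is tailored to the singular map, so they do not decide the question for a prescribed integrand such as \eqref{F}. For Schatten $p$-harmonic maps between hyperbolic surfaces with $p\ge4$, it is shown in \cite{DU} that the gradient is locally integrable to every power. The authors of \cite{DU} point out that they could not prove H\"older continuity of the gradient, even for $p=4$.

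Our main result, Theorem \ref{main}, shows that Uhlenbeck's theorem does not extend to any other Schatten norm with $1<p<\infty$. If $p\ne2$, $1\le r<\infty$ and $m\ge n\ge n_0(p,r)$, then there are real analytic boundary data on the unit ball for which the unique solution of $(P)$ has unbounded gradient at the center. This solution is homogeneous of degree $1-\eps$, with $\eps$ comparable to $1/n$. The singular values of its gradient are all comparable to one another, so the singularity is not caused by the degeneracy of $F$ at matrices of lower rank. We do not compute $n_0(p,r)$, and we make no claim about low dimensions.

Since the integrand is fixed, we have to solve its Euler--Lagrange system. We use maps that are radial in two groups of variables, a symmetry familiar from \cite{BDG,Mooney}. In high dimensions the resulting differential equations are singularly perturbed. For $p\neq2$ they have two nonreal turning points, near which they reduce to a Riccati equation. A solution regular on both axes exists when a complex parameter of this equation takes a resonant value. Selection mechanisms of this kind are known from Ackerberg--O'Malley resonance \cite{AO}, asymptotics beyond all orders \cite{KS} and overstable solutions \cite{BFSW}. We take the idea from these works, and we prove directly all the estimates that we need.

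The paper is organized as follows. Section 2 collects facts on Schatten norms. Section 3 reduces the Euler--Lagrange system to ordinary differential equations. In Section 4, we compute their normal form at the turning points and show that the resonance is compatible with $\eps>0$. In Section 5, we construct exact solutions by a fixed point argument in a complex domain. Section 6 contains the main theorem and two applications.

\section{Preliminaries}
\subsection{Notation}
Throughout the paper, $3\le n\le m$, the function $F$ is given by \eqref{F}, and
$$
1<p<\infty,\qquad p\ne2,\qquad q:=p-1,\qquad 1\le r<\infty,
$$
unless stated otherwise. We write $\langle X,Y\rangle={\rm tr}(X^TY)$, also for complex matrices, and $|X|$ for the Frobenius norm. The divergence of a matrix field is taken row by row. The letter $C$ denotes positive constants which may change from line to line. In Sections 5 and 6 they depend only on $p$ and $r$.

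\subsection{Singular Values and Schatten Norms}
By \cite{Lewis} (see also \cite[Proposition 4.2]{HKS}), $F$ is convex, the norm $\|\cdot\|_p$ and its dual norm are differentiable away from zero, and
\begin{equation}\label{grad}
\nabla F(X)=\|X\|_p^{r-p}\,X(X^TX)^{(p-2)/2}\quad\mbox{if } X \mbox{ has rank } n.
\end{equation}

\begin{lem}\label{minimal}
Let $u\colon\R^n\to\R^m$ be positively homogeneous of degree $1-\eps$, where $0<\eps<1$ and $r\eps<n-1$. Assume that on $\R^n\setminus\{0\}$ the map $u$ is smooth, $\nabla u$ has rank $n$, and $\dv\nabla F(\nabla u)=0$. Then $u$ is the unique solution of $(P)$ for every bounded domain $\Omega$.
\end{lem}

{\it Proof} The field $Y=\nabla F(\nabla u)$ is homogeneous of degree $-\eps(r-1)$. Hence $\nabla u\in L^r(\Omega)$, the field $Y$ lies in the dual Lebesgue space, and $\int_{|x|=\delta}|Y|\to0$ as $\delta\downarrow0$. It follows that $\int_\Omega\langle Y,\nabla w-\nabla u\rangle\,dx=0$ for every admissible $w$. By convexity, $u$ solves $(P)$.

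If $w$ is another solution, then $Y\in\partial F(\nabla w)$ almost everywhere. Since the dual norm is differentiable at $Y$, we get $\nabla w=\lambda\nabla u$ for a scalar function $\lambda$. Then $\partial_i\lambda\,\partial_ju=\partial_j\lambda\,\partial_iu$ in the sense of distributions on $\Omega\setminus\{0\}$. The vectors $\partial_ju$ are smooth and linearly independent there, so $\lambda$ is constant. Finally, $(\lambda-1)\int_\Omega\langle Y,\nabla u\rangle\,dx=0$ gives $\lambda=1$, and $w=u$. \qed

\medskip
We shall need the derivatives up to order three of $W(M):=\frac1p\|M\|_p^p$ on ${\mathbb M}_{2,2}$. For $a_1>a_2>0$, define
\begin{equation}\label{cd}
c(a_1,a_2)=\frac{a_1^p-a_2^p}{a_1^2-a_2^2},\qquad d(a_1,a_2)=a_1a_2\,\frac{a_1^{p-2}-a_2^{p-2}}{a_1^2-a_2^2}.
\end{equation}
These functions are homogeneous of degree $p-2$, and
\begin{equation}\label{cdid}
ca_1-da_2=a_1^q,\qquad ca_2-da_1=a_2^q.
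\end{equation}

\begin{lem}\label{expansion}
Near a matrix $\diag(b_1,b_2)$ with $b_1>b_2>0$, the singular values of $M$ are analytic functions of $|M|^2$ and $\det M$, and
\begin{equation}\label{PM}
\nabla W(M)=c(\sigma(M))\,M-d(\sigma(M))\cof M,\qquad \cof M=\begin{bmatrix}M_{22}&-M_{21}\\-M_{12}&M_{11}\end{bmatrix}.
\end{equation}
Moreover, with $c$ and $d$ evaluated at $(M_{11},M_{22})$,
\begin{equation}\label{Wexp}
W(M)=\frac{M_{11}^p+M_{22}^p}{p}+\frac c2\,(M_{12}^2+M_{21}^2)+d\,M_{12}M_{21}+O(M_{12}^4+M_{21}^4).
\end{equation}
\end{lem}

{\it Proof} The map $(a_1,a_2)\mapsto(a_1^2+a_2^2,a_1a_2)$ has an analytic local inverse at $(b_1,b_2)$. If $M=U\diag(a_1,a_2)V^T$ with rotations $U,V$, then $\cof M=U\diag(a_2,a_1)V^T$. Thus \eqref{PM} follows from \eqref{grad} and \eqref{cdid}. Since $\sigma_j(M)=M_{jj}+O(M_{12}^2+M_{21}^2)$, integration of the off-diagonal entries of \eqref{PM} gives \eqref{Wexp}. \qed

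\medskip
The terms with $c$ and $d$ in \eqref{Wexp} are the $2\times2$ case of the curvature term in the second subderivative formula of \cite{HKS}. The coefficient $d$ vanishes for the Frobenius norm and for no other $p$. Our construction depends on this fact.

\section{Reduction of the Euler--Lagrange System}
In this section, we derive ordinary differential equations for doubly radial maps. Let $n=k+l+2$ and $\gamma=l/k$. For $x=(x',x'')\in\R^{k+1}\times\R^{l+1}$, put $s=|x'|$, $t=|x''|$ and $\tau=s^2/(s^2+t^2)$. We look for a map
\begin{equation}\label{ansatz}
u(x)=(b_1x',\,b_2x''),\qquad b_j=|x|^{-\eps}B_j(\tau),\quad B_j>0.
\end{equation}
The quantities
$$
E_1=-t\partial_t\log b_1,\qquad E_2=-s\partial_s\log b_2,\qquad H=\tfrac12\log(b_1/b_2),\qquad J=E_1+E_2-\eps
$$
depend only on $\tau$, and $4\tau(1-\tau)H'=J$. We fix a number $h>0$, to which $H$ will be close, and introduce the unknown $v=(v_1,v_2)$ by
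\begin{equation}\label{Ev}
E_1=e^{-h}(1-\tau)v_1,\qquad E_2=-e^{h}\tau v_2.
\end{equation}

Let $\nu_1=(x'/s,0)$ and $\nu_2=(0,x''/t)$. Let $\Pi_j$ be the orthogonal projection onto the complement of $\nu_j$ in the $j$th factor. Then $\nabla u=\sum M_{ij}\nu_i\nu_j^T+b_1\Pi_1+b_2\Pi_2$, where
\begin{equation}\label{M}
M=\begin{bmatrix}b_1(1-\eps+E_1)&-b_1e^{-h}\sqrt{\tau(1-\tau)}\,v_1\\[1mm] b_2e^{h}\sqrt{\tau(1-\tau)}\,v_2&b_2(1-\eps+E_2)\end{bmatrix}.
\end{equation}
Set $P=\nabla W(M)$ and $\phi=\big(b_1^p+\gamma b_2^p+pW(M)/k\big)^{r/p-1}$. By \eqref{grad},
$$
\nabla F(\nabla u)=k^{r/p-1}\phi\,\Big(\sum P_{ij}\nu_i\nu_j^T+b_1^q\Pi_1+b_2^q\Pi_2\Big).
$$
Write $P_{ij}=\sqrt{\tau(1-\tau)}\,\hat P_{ij}$ for $i\ne j$. By Lemma \ref{expansion}, the functions $P_{11},P_{22},\hat P_{12},\hat P_{21}$ and $\phi$ are analytic in $(\tau,b,v,\eps,1/k)$ when $H-h$, $v$, $\eps$ and $1/k$ are small. On such functions, $s\partial_s$ and $t\partial_t$ act as
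\begin{align*}
D_s&=2\tau(1-\tau)(\partial_\tau+v'\cdot\partial_v)+(E_1-\eps)\,b_1\partial_{b_1}-E_2\,b_2\partial_{b_2},\\
D_t&=-2\tau(1-\tau)(\partial_\tau+v'\cdot\partial_v)-E_1\,b_1\partial_{b_1}+(E_2-\eps)\,b_2\partial_{b_2}.
\end{align*}
We have $\dv\nu_1=k/s$, $\dv\nu_2=l/t$, $\dv\Pi_j=-(\dv\nu_j)\nu_j$ and $(\nu_j\cdot\nabla)\nu_i=0$. Hence $\dv\nabla F(\nabla u)$ is a combination of $\nu_1$ and $\nu_2$. Multiplying its two components by $s$ and $t$, we find that the Euler--Lagrange system for $st\ne0$ is
\begin{equation}\label{EL}
\begin{split}
k(P_{11}-b_1^q)+l\tau\hat P_{12}+\phi^{-1}\big[D_s(\phi P_{11})+\tau(D_t+2\tau-1)(\phi\hat P_{12})\big]&=0,\\
k(1-\tau)\hat P_{21}+l(P_{22}-b_2^q)+\phi^{-1}\big[(1-\tau)(D_s+1-2\tau)(\phi\hat P_{21})+D_t(\phi P_{22})\big]&=0.
\end{split}
\end{equation}
Both equations are homogeneous in $b$. After carrying out the differentiations we may therefore put $b=(e^H,e^{-H})$, and regard \eqref{EL} as a system in $v$ and $H$.

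From now on, $c$ and $d$ denote the values of \eqref{cd} at $(e^h,e^{-h})$:
$$
c=\frac{\sinh ph}{\sinh2h},\qquad d=\frac{\sinh(p-2)h}{\sinh 2h}.
$$
We also put
$$
\kappa=e^{(p-2)h},\qquad N_0=\begin{bmatrix}q\kappa&0\\-d&c\end{bmatrix},\qquad N_1=\begin{bmatrix}-c&d\\0&-q/\kappa\end{bmatrix}.
$$

\begin{prop}\label{form}
After division by $k$, the system \eqref{EL} takes the form
\begin{equation}\label{ODE}
\frac{2\tau(1-\tau)}k\,{\cal A}\,v'+{\cal N}+\frac1k\,{\cal B}=0,\qquad
{\cal N}=\begin{bmatrix}P_{11}-b_1^q+\gamma\tau\hat P_{12}\\ (1-\tau)\hat P_{21}+\gamma(P_{22}-b_2^q)\end{bmatrix}.
\end{equation}
Here ${\cal A},{\cal N},{\cal B}$ are real for real arguments. They are holomorphic for $\tau$ in any given bounded subset of $\C$ and $(H-h,v,\eps,1/k)$ near zero, locally uniformly in $h,\gamma>0$. The following assertions hold:

{\rm(i)} ${\cal N}$ and ${\cal B}$ vanish whenever $v=0$ and $\eps=0$.

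{\rm(ii)} At $(H-h,v,\eps,1/k)=0$, the matrix ${\cal A}$ equals ${\cal A}_0:=(1-\tau)N_0-\tau N_1$.

{\rm(iii)} For $H=h$, one has ${\cal N}=\big((1-\tau)N_0+\gamma\tau N_1\big)v-\eps q\,(e^{qh},\gamma e^{-qh})^T+O(|v|^2+|\eps|^2)$.
\end{prop}

{\it Proof} The invariants $\langle M,M\rangle$ and $\det M$ are polynomials in $(\tau,b,v,\eps)$, so holomorphy follows from Lemma \ref{expansion}. If $v=0$ and $\eps=0$, then $E_1=E_2=0$ and $P=\diag(b_1^q,b_2^q)$ for every $\tau$. This gives (i). For $H=h$, formula \eqref{Wexp} gives, up to terms of second order in $(v,\eps)$,
\begin{align*}
P_{11}-b_1^q&=q\kappa(1-\tau)v_1-\eps qe^{qh},& \hat P_{12}&=-cv_1+dv_2,\\
P_{22}-b_2^q&=-q\kappa^{-1}\tau v_2-\eps qe^{-qh},& \hat P_{21}&=-dv_1+cv_2.
\end{align*}
Since $\partial_v\phi=O(1/k)$, assertions (ii) and (iii) follow. \qed

\medskip
The equation $4\tau(1-\tau)H'=J$ has a bounded solution only if $J$ vanishes at both endpoints. We next show that this need not be imposed in advance.

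\begin{prop}\label{reconstruct}
Let $v,H$ be real analytic functions on $[0,1]$ which satisfy \eqref{ODE} and
\begin{equation}\label{Heq}
4\tau(1-\tau)H'=J-(1-\tau)\,J|_{\tau=0}-\tau\,J|_{\tau=1},
\end{equation}
where $J=E_1+E_2-\eps$ is defined through \eqref{Ev}. Assume that $|H-h|$, $|v|$, $|\eps|$ and $1/k$ are sufficiently small; the threshold is locally uniform in $h,\gamma>0$. Then there is a map $u$ of the form \eqref{ansatz}, real analytic on $\R^n\setminus\{0\}$, such that
$$
\det\nabla u>0,\qquad \sigma_1(\nabla u)\le 2e^{2h}\sigma_n(\nabla u),\qquad \dv\nabla F(\nabla u)=0\quad\mbox{on }\R^n\setminus\{0\}.
$$
\end{prop}

{\it Proof} At $\tau=0$ we have $E_2=0$, $P_{11}=b_1^q(1+J)^q$ and $D_s=J\,b_1\partial_{b_1}$. The first equation of \eqref{EL} becomes
$$
kb_1^q\big((1+J)^q-1\big)+J\,\phi^{-1}b_1\partial_{b_1}(\phi P_{11})=0.
$$
The coefficient of $J$ in the second term is bounded independently of $k$, so $J|_{\tau=0}=0$. In the same way, the second equation gives $J|_{\tau=1}=0$. Consequently, the right-hand sides of
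$$
2\tau(1-\tau)(\log B_1)'=E_1-\eps(1-\tau),\qquad 2\tau(1-\tau)(\log B_2)'=\eps\tau-E_2
$$
vanish at both endpoints. These equations define positive analytic functions $B_1,B_2$ on $[0,1]$. By \eqref{Heq}, we can normalize them so that $\frac12\log(B_1/B_2)=H$. The map \eqref{ansatz} then has the given $E_1,E_2,H$. The first two assertions follow from \eqref{M}. The third holds for $st\neq0$ by \eqref{EL}, and on all of $\R^n\setminus\{0\}$ by continuity. \qed

\section{Turning Points of the Reduced System}
This section is devoted to the points where the matrix $(1-\tau)N_0+\gamma\tau N_1$ is singular. Put
$$
A_+=c+d=\frac{\sinh qh}{\sinh h},\qquad A_-=c-d=\frac{\cosh qh}{\cosh h},\qquad \chi=\frac{c^2-d^2-q^2}{2qd}.
$$
Then
\begin{equation}\label{chi}
1-\chi=\frac{(A_++q)(q-A_-)}{q(A_+-A_-)},\qquad 1+\chi=\frac{(A_+-q)(A_-+q)}{q(A_+-A_-)}.
\end{equation}
If $q>1$, then $A_+>q$, and $A_-$ increases from $1$ to $\infty$ as $h$ runs over $(0,\infty)$. If $q<1$, then $A_+<q$, and $A_-$ decreases from $1$ to $0$. In both cases there is a unique $h_*>0$ at which $A_-=q$. By \eqref{chi}, we have $|\chi|<1$ for $0<h<h_*$, and $\chi=1$ at $h_*$.

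For $0<h\le h_*$, let $\omega$ be the complex number with $|\omega|=1$, $\re\omega=\chi$ and $d\im\omega\le0$. The definition of $\chi$ says that $|q+d\omega|=c$. Hence
$$
z_+:=\frac c{q+d\omega}=:e^{i\vartheta},\qquad z_-:=\overline{z_+},\qquad R:=\omega z_+
$$
have modulus one, and
\begin{equation}\label{triangle}
c=qz_++dR=\frac q{z_+}+\frac dR.
\end{equation}
We have $0<\vartheta<\pi$ for $h<h_*$, and $\vartheta\to0$ as $h\uparrow h_*$.

\begin{lem}\label{vectors}
Let $0<h<h_*$. Put ${\bf r}_+=(R,1)^T$, ${\bf r}_-=\overline{{\bf r}_+}$ and ${\bf f}=(R/\kappa,\,-z_+)$. Then ${\bf r}_+,{\bf r}_-$ form a basis of $\C^2$, and
\begin{gather*}
(N_0+\kappa z_\pm N_1)\,{\bf r}_\pm=0,\qquad {\bf f}\,(N_0+\kappa z_+N_1)=0,\\
{\bf f}N_0{\bf r}_-={\bf f}N_1{\bf r}_-=0,\qquad \kappa z_+\,{\bf f}N_1{\bf r}_+=qz_+^2(1-\omega^2).
\end{gather*}
\end{lem}

{\it Proof} The first line follows from \eqref{triangle} and
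$$
N_0+\kappa zN_1=\begin{bmatrix}\kappa(q-cz)&\kappa dz\\-d&c-qz\end{bmatrix}.
$$
Since $z_+\ne z_-$, it implies that ${\bf f}N_0{\bf r}_-={\bf f}N_1{\bf r}_-=0$. By \eqref{triangle}, the number $R$ is not real, and $\kappa z_+{\bf f}N_1{\bf r}_+=z_+R(d-cR)+qz_+^2=q(z_+^2-R^2)$. \qed

\medskip
We now change variables by
$$
z=\frac{\gamma\tau}{\kappa(1-\tau)},\qquad v=w_+{\bf r}_++w_-{\bf r}_-,
$$
so that $\tau(1-\tau)\,d/d\tau=z\,d/dz$ and the turning points are $z_\pm$. We only consider functions with $w_-(z)=\overline{w_+(\bar z)}$ and $H(z)=\overline{H(\bar z)}$, on domains symmetric about the real axis, and we take $\eps$ real. The equation for $w_-$ then follows from that for $w_+$ by conjugation. Define
$$
\Lambda(\zeta)=\frac{\zeta-1}{1+\zeta/\gamma},\qquad \Gamma=\gamma e^{-ph},
$$
and
\begin{equation}\label{Phi}
G=2\cosh(ph)\Big(\omega^3+\frac1\Gamma\Big)+3\omega^2-1+\frac{3\omega-\omega^3}\Gamma,\qquad
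\Phi=(p-2)\,\frac{(\Gamma-\omega)\,G}{\omega^2}.
\end{equation}

\begin{prop}\label{normal}{\rm(Normal Form).}
Let $0<h<h_*$, and let $z$ range over a compact subset of the Riemann sphere which avoids $-\gamma/\kappa$ and $-\gamma z_\pm$ and contains $z_+$. For small $(H-h,w_+,w_-,\eps,1/k)$, the system \eqref{ODE} is equivalent to
\begin{equation}\label{NF}
\frac2k\,z\frac{dw_+}{dz}=\Lambda(z/z_+)\,w_++a(z)\,w_+^2+e(z)\,\eps+{\cal R}(z,H-h,w_+,w_-,\eps,1/k),
\end{equation}
where $a,e,{\cal R}$ are holomorphic. Each monomial in the Taylor series of ${\cal R}$ with respect to its last five arguments is divisible by $w_+w_-$, by $w_-^2$, by $w_+^3$, or by the product of one of $w_+,w_-,\eps$ with one of $H-h,\eps,1/k$. Moreover,
\begin{equation}\label{ae}
a(z_+)\,e(z_+)=\frac{\gamma^2\,\Phi}{16\,(1+\gamma)^2(1-\chi^2)\sinh ph}.
\end{equation}
\end{prop}

{\it Proof} By Lemma \ref{vectors},
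\begin{align*}
{\cal A}_0{\bf r}_\pm&=-\big(\tau+\kappa z_\pm(1-\tau)\big)N_1{\bf r}_\pm,\\
\big((1-\tau)N_0+\gamma\tau N_1\big){\bf r}_\pm&=\big(\gamma\tau-\kappa z_\pm(1-\tau)\big)N_1{\bf r}_\pm.
\end{align*}
On the given set, $\tau$ is bounded and ${\cal A}_0$ is invertible. We multiply \eqref{ODE} by ${\cal A}^{-1}$. The part linear in $(w_+,w_-)$ is diagonal, with entries $\Lambda(z/z_\pm)$. Together with Proposition \ref{form}(i), this gives \eqref{NF} and the description of ${\cal R}$.

It remains to prove \eqref{ae}. Let $\tau_+$ correspond to $z_+$. At $\tau_+$, the linear part of ${\cal N}$ annihilates ${\bf r}_+$. Hence the dependence of ${\cal A}$ on $v$ does not contribute to $a(z_+)$. Therefore $a(z_+)$ and $e(z_+)$ are the coefficients of $w_+^2$ and $\eps$ in $-{\bf f}{\cal N}/({\bf f}{\cal A}_0{\bf r}_+)$. The denominator is
$$
{\bf f}{\cal A}_0{\bf r}_+=-(1-\tau_+)(1+1/\gamma)\,qz_+^2(1-\omega^2).
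$$
Denote the coefficients of $w_+^2$ and $\eps$ in ${\bf f}{\cal N}$ by $(1-\tau_+)^2T$ and $S$. Since $(1-\omega^2)^2=-4\omega^2(1-\chi^2)$, we obtain
\begin{equation}\label{TS}
a(z_+)e(z_+)=-\frac{TS}{4(1+1/\gamma)^2q^2z_+^4\omega^2(1-\chi^2)}.
\end{equation}
Proposition \ref{form}(iii) gives $S=qe^hz_+(\Gamma-\omega)$.

To compute $T$, take $b=(e^h,e^{-h})$, $\eps=0$ and $v=w_+{\bf r}_+$. Let $\varrho^2=\tau_+/(1-\tau_+)=\kappa z_+/\gamma$. Then $M=\diag(b)+(1-\tau_+)w_+Z$ and ${\bf f}{\cal N}=\langle\nabla W(M)-\nabla W(\diag(b)),Z'\rangle$, where
$$
Z=\begin{bmatrix}R&-\varrho R\\ \varrho&-\varrho^2\end{bmatrix},\qquad
Z'=\begin{bmatrix}R/\kappa&\gamma\varrho R/\kappa\\-z_+/\varrho&-\gamma z_+\end{bmatrix}.
$$
Thus $T=\frac12D^3W(\diag(b))[Z',Z,Z]$. Put $K_j=b_j\big((\re R)\,\partial_jc-\partial_jd\big)$, where the partial derivatives of \eqref{cd} are taken at $b$. Using \eqref{Wexp} and $R^2+1=2R\re R$, we get
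$$
T=\sum_{j=1}^2\Big[\frac{q(q-1)}2\,b_j^{q-2}Z'_{jj}Z_{jj}^2+\big(\varrho^2Z'_{jj}-2z_+Z_{jj}\big)\frac{RK_j}{b_j}\Big],
$$
that is,
\begin{equation}\label{T}
\frac{e^hT}{z_+^3}=\frac{q(q-1)}2\Big(\omega^3-\frac1\Gamma\Big)+\Big(\frac1\gamma-2\Big)K_1\omega^2+\Big(\frac2\gamma-1\Big)e^{ph}K_2\,\omega.
\end{equation}

We determine $K_1$ and $K_2$ from two linear relations. By \eqref{triangle}, we have $c\re R-d=q\chi$ and $2cd\re R=c^2+d^2-q^2$. Let a dot denote $d/dh$. Euler's identity and the chain rule give
$$
K_1+K_2=(p-2)(c\re R-d)=q(q-1)\chi,\qquad K_1-K_2=\dot c\re R-\dot d.
$$
Direct differentiation shows that
$$
(p-2)c\cosh ph-\dot c\sinh ph=2cd,\qquad (p-2)d\cosh ph-\dot d\sinh ph=2cd\cosh2h-(p-2).
$$
The product of the two identities \eqref{cdid} is $c^2+d^2-2cd\cosh2h=1$. Consequently,
$$
e^{-ph}K_1+e^{ph}K_2=2cd\re R-2cd\cosh2h+p-2=-q(q-1).
$$
Solving for $K_1$ and $K_2$, we find
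$$
K_1=q(q-1)\frac{1+\chi e^{ph}}{2\sinh ph},\qquad K_2=-q(q-1)\frac{1+\chi e^{-ph}}{2\sinh ph}.
$$
We insert these values in \eqref{T} and use $2\chi\omega=\omega^2+1$ and $\gamma=\Gamma e^{ph}$. The result is
$$
\frac{e^hT}{z_+^3}=-\frac{q(q-1)\,G}{4\sinh ph}.
$$
Hence $TS=-q^2z_+^4\omega^2\Phi/(4\sinh ph)$, and \eqref{ae} follows from \eqref{TS}. \qed

\medskip
The next step is motivated by the following observation. Near $z_+$, in the variable $\xi=\log(z/z_+)$, the leading part of \eqref{NF} is the Riccati equation
$$
\frac2k\frac{dw}{d\xi}=\frac{\gamma}{1+\gamma}\,\xi w+a(z_+)w^2+e(z_+)\eps.
$$
If $\Phi\ne0$, it has the decaying solution $w=-2/(k\,a(z_+)\,\xi)$ exactly when $k\eps$ equals
\begin{equation}\label{Theta}
\Theta(h,\gamma):=\frac{2\gamma}{(1+\gamma)\,a(z_+)e(z_+)}=\frac{32(1+\gamma)(1-\chi^2)\sinh ph}{\gamma\,\Phi}.
\end{equation}
We need $\eps$ to be real and positive, so $\Theta$ has to cross the positive real axis. Put
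$$
\gamma_*=(2+\sqrt3)\,e^{ph_*}\ \mbox{ if } p>2,\qquad \gamma_*=(2-\sqrt3)\,e^{ph_*}\ \mbox{ if } p<2.
$$

\begin{prop}\label{parameters}
For every $\vartheta_0>0$, there are numbers $0<h_1<h_2<h_*$ and a compact interval $I\subset[\gamma_*/2,2\gamma_*]$ with nonempty interior such that the following assertions hold:

{\rm(i)} On $[h_1,h_2]\times I$, one has $0<\vartheta\le\vartheta_0$, $\Phi\ne0$ and $\re\Theta>0$.

{\rm(ii)} For all $\gamma\in I$, one has $\im\Theta(h_1,\gamma)\cdot\im\Theta(h_2,\gamma)<0$.
\end{prop}

{\it Proof} At $(h_*,\gamma_*)$ we have $\omega=1$, $\vartheta=0$ and
$$
\Phi=2(p-2)(\Gamma-1)(1+\cosh ph_*)(1+1/\Gamma)>0.
$$
By continuity and \eqref{Theta}, assertion (i) holds at all $(h,\gamma)$ near $(h_*,\gamma_*)$ with $h<h_*$. We make all further choices in such a rectangular neighborhood.

Expanding \eqref{Phi} in powers of $\omega$ and using $\im\omega^2=2\chi\im\omega$, we obtain
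$$
\im\Phi=2(p-2)(\im\omega)\,\Delta(h,\gamma),\qquad
\Delta=\Big(\Gamma+\frac1\Gamma\Big)(\chi+\cosh ph)-4(1+\chi\cosh ph).
$$
The function $\Delta$ is real analytic for $h,\gamma>0$. By \eqref{chi}, we have $1+\chi=p^2h^2/6+O(h^4)$ as $h\downarrow0$, and so $1+\chi\cosh ph=-p^2h^2/3+O(h^4)$. Thus $\Delta(h,\gamma_*)>0$ for small $h$. By analyticity, there is $h_1<h_*$, as close to $h_*$ as we wish, with $\Delta(h_1,\gamma_*)\neq0$.

On the other hand, $\Delta(h_*,\gamma)=(1+\cosh ph_*)(\Gamma+1/\Gamma-4)$ changes sign at $\gamma=\gamma_*$. We can therefore choose $\gamma_0$ near $\gamma_*$ with $\Delta(h_1,\gamma_0)\Delta(h_*,\gamma_0)<0$. This inequality persists when $h_*$ is replaced by a nearby $h_2\in(h_1,h_*)$, and $\gamma_0$ by any point of a small interval $I$. Since $\im\omega$ has a fixed nonzero sign on $(0,h_*)$, assertion (ii) follows. \qed

\section{Holomorphic Solutions of the Reduced System}
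In this section, we turn the Riccati solution into an exact solution of \eqref{NF} and \eqref{Heq}. We begin by fixing the parameters and the domain.

Let $\gamma\in[\gamma_*/2,2\gamma_*]$. The function $\xi\mapsto\Lambda(e^\xi)$ is real and increasing on $\R$, and its derivative is bounded for $|\im\xi|\le1$. Near zero it equals $\frac\gamma{1+\gamma}\xi+O(|\xi|^2)$. Hence there is $\vartheta_0\in(0,1/2)$ such that, for $\xi=\xi_1-i\xi_2$ with $0\le\xi_2\le2\vartheta_0$ and $\pm\xi_1\ge0$,
\begin{equation}\label{descent}
\re\big[(\mp1-i)\Lambda(e^\xi)\big]\le-\frac{\min\{|\xi|,1\}}C,\qquad
\re\big[\mp\Lambda(e^\xi)\big]\le-\frac{\min\{|\xi_1|,1\}}C+C\xi_2.
\end{equation}
Indeed, the first inequality follows from the expansion when $|\xi|$ is small. For the remaining $\xi$, it follows by comparison with $\Lambda(e^{\xi_1})$ once $\vartheta_0$ is small. The same comparison gives the second inequality.

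With this $\vartheta_0$, take $h_1,h_2$ and $I$ from Proposition \ref{parameters}. Choose $0<\lambda_1<\lambda_2$ such that $\lambda_1<\re\Theta<\lambda_2$ on $[h_1,h_2]\times I$. In the rest of the section,
\begin{equation}\label{range}
h\in[h_1,h_2],\qquad\gamma\in I,\qquad k\eps\in[\lambda_1,\lambda_2],
\end{equation}
and $k$ is large. All constants are uniform in these parameters. In particular, $\vartheta$ and $|a(z_+)|$, $|e(z_+)|$ are bounded away from zero.

Fix $\eta\in(0,1/2)$ so small that $\gamma$ and $\gamma/\kappa$ lie in $(2\eta,1/(2\eta))$, and that
\begin{equation}\label{discs}
\re\Lambda(\zeta)\le-1/2\ \mbox{ for }|\zeta|\le\eta,\qquad \re\Lambda(\zeta)\ge\gamma/2\ \mbox{ for }|\zeta|\ge1/\eta.
\end{equation}
We work in the simply connected domain
$$
{\cal D}=\{|z|<\eta\}\ \cup\ \{|\arg z|<\vartheta-k^{-1/2}\}\ \cup\ \{|z|>1/\eta\}\cup\{\infty\}
$$
of the Riemann sphere. It contains $[0,\infty]$, which is the image of $0\le\tau\le1$. It stays away from the three points excluded in Proposition \ref{normal}, and its distance to $z_\pm$ is of order $k^{-1/2}$. Put $\rho_\pm(z)=\min\{1,|z-z_\pm|\}$. On ${\cal D}$, both weights are at least $k^{-1/2}/C$, and the larger one is at least $1/C$. Therefore
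\begin{equation}\label{weights}
\rho_+^{-i}\rho_-^{-j}\le Ck^{\max\{i,j\}/2}\qquad\mbox{for real } 0\le i,j\le2.
\end{equation}
For bounded holomorphic functions on ${\cal D}$ we use the two complete norms
$$
\|\delta\|=\sup_{\cal D}\rho_+^{1/2}|\delta|,\qquad \|g\|_*=\sup_{\cal D}\rho_+^{-1/2}|g|.
$$
Write $\zeta=z/z_+=e^\xi$. The linearization at the Riccati solution leads to the operator
$$
L\delta=\frac2k\frac{d\delta}{d\xi}-\Lambda(\zeta)\,\delta+\frac4{k(\zeta-1)}\,\delta.
$$

\begin{lem}\label{linear}
For every bounded holomorphic function $g$ on ${\cal D}$, there is a unique pair of a bounded holomorphic function $\delta$ on ${\cal D}$ and a constant $\beta\in\C$ such that $L\delta=g-\beta$. It satisfies
$$
\|\delta\|\le C\|g\|_*,\qquad|\beta|\le Ck^{-1/4}\|g\|_*.
$$
\end{lem}

{\it Proof} In the variable $\xi=\xi_1-i\xi_2$, the sector in ${\cal D}$ is the strip $k^{-1/2}<\xi_2<2\vartheta-k^{-1/2}$. Let
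$$
\psi(\xi)=\frac12\int_0^\xi\Lambda(e^{\xi'})\,d\xi'=\frac{1+\gamma}2\log\frac{\gamma+e^\xi}{\gamma+1}-\frac\xi2,\qquad
{\cal I}(\xi)=e^{-k\psi(\xi)}(1-e^{-\xi})^2.
$$
The equation becomes $({\cal I}\delta)'=\frac k2\,{\cal I}\,(g-\beta)$. Near $\zeta=0$, the factor ${\cal I}$ is $\zeta^{k/2-2}$ times a nonvanishing holomorphic function. Near $\zeta=\infty$, it is $\zeta^{-\gamma k/2}$ times such a function. Hence the only solutions bounded near $0$ and near $\infty$ are, respectively,
$$
\frac k2\int_{-\infty}^0\frac{{\cal I}(\xi+y)}{{\cal I}(\xi)}\big(g(ze^y)-\beta\big)dy
\qquad\mbox{and}\qquad
-\frac k2\int_0^{\infty}\frac{{\cal I}(\xi+y)}{{\cal I}(\xi)}\big(g(ze^y)-\beta\big)dy.
$$
Each of them is single-valued and holomorphic on the union of the sector and the corresponding disc. They coincide if and only if
$$
\beta=\int{\cal I}g\,d\xi\Big/\int{\cal I}\,d\xi,
$$
where we integrate over the line $\xi_2=2k^{-1/2}$.

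By Cauchy's theorem, the denominator is the integral of ${\cal I}$ over $\R$. There ${\cal I}\geq0$, and $\psi$ is comparable to $\min\{\xi^2,|\xi|\}$. So the denominator is at least $k^{-3/2}/C$, which proves existence and uniqueness. On the line $\xi_2=2k^{-1/2}$ we have $\re\psi(\xi)=\psi(\xi_1)+O(1/k)$, because $\psi'(\xi_1)$ is real and $\psi''$ is bounded. Thus the modulus of the numerator is at most
$$
C\|g\|_*\int_\R e^{-k\psi(\xi_1)+2|\xi_1|}\big(|\xi_1|+k^{-1/2}\big)^{5/2}d\xi_1\le Ck^{-7/4}\|g\|_*.
$$
This proves the bound for $\beta$. By \eqref{weights}, it also gives $\|g-\beta\|_*\le C\|g\|_*$.

To estimate $\delta$, we reach each point of ${\cal D}\setminus\{0,\infty\}$ by a path in the $\xi$-plane which starts at $\xi_1=-\infty$ or $\xi_1=+\infty$. For a point in one of the discs, we use the horizontal half-line coming from the center of that disc. For a point $\xi_1-i\xi_2$ of the strip with $\pm\xi_1\ge0$, we come from $\pm\infty$ along the horizontal line at depth $\min\{\xi_2,2k^{-1/2}\}$. If $\xi_2>2k^{-1/2}$, we finish with a segment of direction $\mp1-i$. This path stays in the part of the strip where $\pm\re\xi\ge0$. By \eqref{descent} and \eqref{discs}, the unit tangent ${\bf t}$ of each path satisfies
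$$
\re({\bf t}\Lambda)\le-\rho_+/C+Ck^{-1/2}.
$$
The weight $\rho_+$ is Lipschitz in $\xi$, and $1/\rho_+\le Ck^{1/2}$. It follows from the equation that $\mu=\rho_+^{1/2}|\delta|$ satisfies, almost everywhere with respect to arc length,
$$
\mu'\le\big(-k\rho_+/C+Ck^{1/2}\big)\mu+Ck\rho_+\|g\|_*.
$$
Outside a part of the path of length $O(k^{-1/2})$, the coefficient of $\mu$ is at most $-k\rho_+/(2C)$. On that part, it exceeds this bound by at most $Ck^{1/2}$, which contributes a bounded factor in Gronwall's inequality. Since $\mu$ is bounded at the infinite end, its value at the final point is at most a constant times
$$
\|g\|_*\int k\rho_+(y)\exp\Big(-\int_y^{\rm end}\frac{k\rho_+}{2C}\Big)dy\le 2C\|g\|_*,
$$
where $y$ is arc length. This completes the proof. \qed

\medskip
We now substitute in \eqref{NF}
$$
w_+=w^0+\delta,\qquad w^0=-\frac2{k\,a(z_+)(\zeta-1)},\qquad w_-(z)=\overline{w_+(\bar z)}.
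$$
These functions determine $v$ and $J$. We then define $H$ on ${\cal D}$ by
\begin{equation}\label{Hdef}
H(z)=h+\frac14\int_1^z\big(J-(1-\tau)J|_{\tau=0}-\tau J|_{\tau=1}\big)\frac{dz}z.
\end{equation}
The differential in \eqref{Hdef} is holomorphic on ${\cal D}$, including at $0$ and $\infty$. So $H$ is well defined, $H(z)=\overline{H(\bar z)}$, and \eqref{Heq} holds. We have
$$
\frac2k\frac{dw^0}{d\xi}=a(z_+)\,\zeta\,(w^0)^2,\qquad 2a(z_+)w^0=-\frac4{k(\zeta-1)}.
$$
The function
$$
g_0(z):=\Lambda(\zeta)w^0+e(z)\eps=-\frac2{k\,a(z_+)(1+\zeta/\gamma)}+e(z)\eps
$$
is holomorphic at $z_+$. By \eqref{Theta}, $g_0(z_+)=e(z_+)(k\eps-\Theta)/k$. Therefore \eqref{NF} is equivalent to
\begin{equation}\label{fixed}
L\delta={\cal G}(\delta)+\frac{e(z_+)}k\,(k\eps-\Theta),
\end{equation}
where
$$
{\cal G}(\delta)=g_0-g_0(z_+)+\big(a-a(z_+)\zeta\big)(w^0)^2+2\big(a-a(z_+)\big)w^0\delta+a\,\delta^2+{\cal R}.
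$$

\begin{prop}\label{nonlinear}
Let $k$ be large and let \eqref{range} hold. Then there is a unique pair $(\delta,\beta)$ with $\|\delta\|\le k^{-7/8}$ and $L\delta={\cal G}(\delta)-\beta$. It satisfies
$$
|\beta|\le Ck^{-5/4},\qquad |v|+|H-h|\le Ck^{-1/2}\ \mbox{ on }{\cal D}.
$$
For fixed $k$ and $\gamma$, the number $\beta$ depends continuously on $(\eps,h)$.
\end{prop}

{\it Proof} Let $\|\delta\|\le k^{-7/8}$. Since $|w^0|\le C/(k\rho_+)$, we have
\begin{equation}\label{sizes}
|w_\pm|\le Ck^{-3/4}\rho_\pm^{-1/2}\le Ck^{-1/2}.
\end{equation}
In \eqref{Hdef}, the integrals over the two discs are controlled by the Schwarz lemma. In the rest of the sector, we integrate along the real axis and then along a circular arc. The integrals of $\rho_\pm^{-1/2}$ over these paths are bounded. Hence
\begin{equation}\label{Hsize}
|H-h|\le Ck^{-3/4},\qquad|H-\tilde H|\le C\|\delta-\tilde\delta\|,
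\end{equation}
where $\tilde H$ corresponds to another element $\tilde\delta$ of the ball. In particular, ${\cal G}$ is defined on the ball for large $k$.

Put $\Sigma=k^{-3/4}(\rho_+^{-1/2}+\rho_-^{-1/2})$. The description of ${\cal R}$ in Proposition \ref{normal}, together with \eqref{sizes} and \eqref{Hsize}, gives
$$
|{\cal R}|\le Ck^{-3/4}\rho_-^{-1/2}\,\Sigma,\qquad
|\partial_{w_+}{\cal R}|\le Ck^{-3/4}\rho_-^{-1/2},\qquad
|\partial_{w_-}{\cal R}|+|\partial_H{\cal R}|\le C\Sigma.
$$
Here we used $|w_+|^2\le C/k$. By \eqref{weights}, the first bound yields $\|{\cal R}\|_*\le C/k$. The other two yield
$$
\rho_+^{-1/2}\Big(\rho_+^{-1/2}|\partial_{w_+}{\cal R}|+\rho_-^{-1/2}|\partial_{w_-}{\cal R}|+|\partial_H{\cal R}|\Big)\le Ck^{-1/4}.
$$
Thus $\delta\mapsto{\cal R}$ has Lipschitz constant at most $Ck^{-1/4}$ from $\|\cdot\|$ to $\|\cdot\|_*$.

For the remaining terms of ${\cal G}$, we have
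$$
|g_0-g_0(z_+)|\le\frac{C\rho_+}k,\qquad
\big|(a-a(z_+)\zeta)(w^0)^2\big|\le\frac C{k^2\rho_+},\qquad
\big|(a-a(z_+))w^0\big|\le\frac Ck,
$$
and $\|\delta^2-\tilde\delta^2\|_*\le Ck^{3/4}\|\delta+\tilde\delta\|\,\|\delta-\tilde\delta\|$. Altogether,
$$
\|{\cal G}(0)\|_*\le C/k,\qquad\|{\cal G}(\delta)-{\cal G}(\tilde\delta)\|_*\le Ck^{-1/8}\|\delta-\tilde\delta\|.
$$
For large $k$, the composition of ${\cal G}$ with the solution operator of Lemma \ref{linear} is therefore a contraction of the ball into itself. Its fixed point satisfies $\|\delta\|\le C/k$ and $\|{\cal G}(\delta)\|_*\le C/k$. Lemma \ref{linear} then gives $|\beta|\le Ck^{-5/4}$.

To prove continuity, fix $k,\gamma$ and take a convergent sequence of parameters $(\eps,h)$, with solutions $(\delta_j,\beta_j)$. Every compact subset of the limit domain lies in the $j$th domain for large $j$. By Montel's theorem, every subsequence has a further subsequence along which $\delta_j$ converges locally uniformly and $\beta_j$ converges. The functions \eqref{Hdef} converge locally uniformly as well. The limit satisfies $\|\delta\|\le k^{-7/8}$ and solves the equation for the limit parameters. By uniqueness, the whole sequence $\beta_j$ converges to the corresponding $\beta$. \qed

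\medskip
It remains to choose the two real parameters $\eps$ and $h$ so that $-\beta$ equals the constant term in \eqref{fixed}.

\begin{thm}\label{existence}
For all sufficiently large $k$ and all $\gamma\in I$, there are $h\in[h_1,h_2]$ and $\eps\in[\lambda_1/k,\lambda_2/k]$ such that \eqref{ODE} and \eqref{Heq} have a real analytic solution $(v,H)$ on $[0,1]$ with $|v|+|H-h|\le Ck^{-1/2}$.
\end{thm}

{\it Proof} On the rectangle $[\lambda_1/k,\lambda_2/k]\times[h_1,h_2]$, consider the continuous function
$$
\Psi(\eps,h)=k\eps-\Theta(h,\gamma)+\frac{k\beta}{e(z_+)}=k\eps-\Theta(h,\gamma)+O(k^{-1/4}).
$$
For large $k$, its real part is negative on the side $k\eps=\lambda_1$ and positive on the side $k\eps=\lambda_2$. By Proposition \ref{parameters}(ii), its imaginary part has opposite signs on the sides $h=h_1$ and $h=h_2$. The Poincar\'e--Miranda theorem gives a zero of $\Psi$. At this zero, the function $\delta$ of Proposition \ref{nonlinear} solves \eqref{fixed}. Thus $v$ and $H$ are holomorphic on ${\cal D}$ and satisfy \eqref{ODE} and \eqref{Heq}. They are real on $[0,\infty]$, which proves the theorem. \qed

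\section{Non-Lipschitz Minimizers and Application}
We can now present the main result of the paper.

\begin{thm}\label{main}
Let $1<p<\infty$, $p\ne2$, and $1\le r<\infty$. There are constants $n_0$ and $C$, depending only on $p$ and $r$, such that for every $n\ge n_0$ there is a homeomorphism $u\colon\R^n\to\R^n$ with the following properties:

{\rm(i)} The map $u$ is positively homogeneous of degree $1-\eps\in(0,1)$, where $1/(Cn)\le\eps\le C/n$. In particular, $u$ is not Lipschitz continuous in any neighborhood of the origin.

{\rm(ii)} On $\R^n\setminus\{0\}$, the map $u$ is real analytic, $\det\nabla u>0$, and $\sigma_1(\nabla u)\le C\sigma_n(\nabla u)$.

{\rm(iii)} For every $m\ge n$ and every bounded domain $\Omega\subset\R^n$, the map $(u,0)\colon\R^n\to\R^m$ is the unique minimizer of
$$
\int_\Omega\|\nabla w\|_p^r\,dx\qquad\mbox{over}\qquad w\in(u,0)+W_0^{1,r}(\Omega;\R^m).
$$
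\end{thm}

{\it Proof} Since $I$ has nonempty interior, every large $n$ can be written as $k+l+2$ with $l/k\in I$. Then $k$ is comparable to $n$. Theorem \ref{existence} and Proposition \ref{reconstruct} give a map $u$ which satisfies (i), (ii) and $\dv\nabla F(\nabla u)=0$ on $\R^n\setminus\{0\}$.

By homogeneity and (ii), the map $x\mapsto u(x)/|u(x)|$ is a local diffeomorphism of the unit sphere. The sphere is compact and simply connected, so this map is a diffeomorphism. Hence $u$ is a homeomorphism of $\R^n$. By \eqref{grad}, adding zero rows to $\nabla u$ adds zero rows to $\nabla F(\nabla u)$. Assertion (iii) now follows from Lemma \ref{minimal}. \qed

\begin{rem}
For $p=r=4$, the integrand is the polynomial $\frac14|X^TX|^2$, and $u$ is a non-Lipschitz minimizing solution of the cubic system
$$
\dv(\nabla u\,\nabla u^T\,\nabla u)=0.
$$
In this case $e^{2h_*}=2+\sqrt3$ and $\gamma_*=(2+\sqrt3)^3$. Thus the ratio $b_1/b_2$ can be taken close to $3.73$, and the ratio of the dimensions of the two groups of variables close to $52$.
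\end{rem}

As a first application, we characterize the Frobenius norm among the Schatten norms by a regularity property.

\begin{cor}
Let $1<p<\infty$ and $1<r<\infty$, where now $p=2$ is allowed. Then the following properties are equivalent:

{\rm(i)} In all dimensions, every solution of $(P)$ has a locally H\"older continuous gradient.

{\rm(ii)} In all dimensions, every solution of $(P)$ is locally Lipschitz continuous.

{\rm(iii)} $p=2$.
\end{cor}

{\it Proof} Clearly (i) implies (ii). Theorem \ref{main} shows that (ii) implies (iii). The implication from (iii) to (i) is the theorem of \cite{Uhl} for $r\ge2$ and of \cite{AF} for $1<r<2$. \qed

\medskip
The second application concerns approximation schemes for $(P)$, such as smoothing of the norm or conforming discretization. It shows that they cannot in general have uniform interior gradient bounds.

\begin{cor}
Let $1<p<\infty$, $p\neq2$, $1<r<\infty$ and $m\ge n\ge n_0(p,r)$, and let $\Omega$ be the unit ball. There are real analytic boundary data such that every minimizing sequence $(w_j)$ for $(P)$ satisfies $\|\nabla w_j\|_{L^\infty(U)}\to\infty$ for each neighborhood $U\subset\Omega$ of the origin.
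\end{cor}

{\it Proof} Take the boundary values of the map $(u,0)$ in Theorem \ref{main}. By coercivity, weak lower semicontinuity and uniqueness, $w_j$ converges weakly to $(u,0)$ in $W^{1,r}$. A subsequence with bounded gradients on $U$ would make $\nabla u$ bounded there, contrary to Theorem \ref{main}(i). \qed

\section{Conclusion}
We have shown that, for every $p\in(1,\infty)$ other than $2$ and every power $r\ge1$, the integral of the Schatten $p$-norm of the gradient raised to the power $r$ has non-Lipschitz minimizers in all sufficiently high dimensions. The mixed coefficient $d$ in the second derivative of the norm produces two complex turning points. The third derivative then selects a degree of homogeneity below one. The argument is asymptotic in the dimension. It does not identify the smallest dimension in which singularities occur, and it does not treat the endpoint norms $p=1$ and $p=\infty$. It also leaves undecided whether minimizers for a fixed $p$ have a H\"older exponent bounded below independently of the dimension.

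\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi and N. Fusco, Regularity for minimizers of non-quadratic functionals: the case $1<p<2$, J. Math. Anal. Appl. 140 (1989), 115--135.
\bibitem{AO} R. C. Ackerberg and R. E. O'Malley, Boundary layer problems exhibiting resonance, Stud. Appl. Math. 49 (1970), 277--295.
\bibitem{BFSW} \'E. Beno\^\i t, A. Fruchard, R. Sch\"afke and G. Wallet, Solutions surstables des \'equations diff\'erentielles complexes lentes-rapides \`a point tournant, Ann. Fac. Sci. Toulouse Math. 7 (1998), 627--658.
\bibitem{BS} A. Bhattacharya and A. Skorobogatova, A singular minimizer of a uniformly convex Hessian-dependent functional, arXiv:2611.20396.
\bibitem{BDG} E. Bombieri, E. De Giorgi and E. Giusti, Minimal cones and the Bernstein problem, Invent. Math. 7 (1969), 243--268.
\bibitem{DU} G. Daskalopoulos and K. Uhlenbeck, Analytic properties of minimal stretch maps and geodesic laminations, arXiv:2205.08250.
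\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357.
\bibitem{GT} A. Guerra and R. Tione, A singular minimizer of a smooth strongly polyconvex functional in two dimensions, arXiv:2609.32404.
\bibitem{HKS} J. He, C. Kan and W. Song, Twice epi-differentiability of orthogonally invariant matrix functions and application, arXiv:2412.09898.
\bibitem{KS} M. D. Kruskal and H. Segur, Asymptotics beyond all orders in a model of crystal growth, Stud. Appl. Math. 85 (1991), 129--181.
\bibitem{LRMU} S. Lefkimmiatis, A. Roussos, P. Maragos and M. Unser, Structure tensor total variation, SIAM J. Imaging Sci. 8 (2015), 1090--1122.
\bibitem{Lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix functions, J. Convex Anal. 2 (1995), 173--183.
\bibitem{LS} A. S. Lewis and H. S. Sendov, Nonsmooth analysis of singular values. Part I: Theory, Set-Valued Anal. 13 (2005), 213--241.
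\bibitem{Mooney} C. Mooney, Minimizers of convex functionals with small degeneracy set, Calc. Var. Partial Differential Equations 59 (2020); arXiv:1903.03103.
\bibitem{MS} C. Mooney and O. Savin, Some singular minimizers in low dimensions in the calculus of variations, Arch. Ration. Mech. Anal. 221 (2016), 1--22.
\bibitem{NT} N. Nakauchi and Y. Takenaka, A variational problem for pullback metrics, Ric. Mat. 60 (2011), 219--235.
\bibitem{Necas} J. Ne\v cas, Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity, in: Theory of Nonlinear Operators, Akademie-Verlag, Berlin, 1977, 197--206.
\bibitem{SY1} V. \v Sver\'ak and X. Yan, A singular minimizer of a smooth strongly convex functional in three dimensions, Calc. Var. Partial Differential Equations 10 (2000), 213--221.
\bibitem{SY2} V. \v Sver\'ak and X. Yan, Non-Lipschitz minimizers of smooth uniformly convex functionals, Proc. Natl. Acad. Sci. USA 99 (2002), 15269--15276.
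\bibitem{Uhl} K. Uhlenbeck, Regularity for a class of non-linear elliptic systems, Acta Math. 138 (1977), 219--240.
\end{thebibliography}

\end{document}
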